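\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\vb}{\boldsymbol{b}}
\newcommand{\vl}{\boldsymbol{l}}
\newcommand{\vp}{\boldsymbol{p}}
\newcommand{\vs}{\boldsymbol{s}}
\newcommand{\vu}{\boldsymbol{u}}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\vzero}{\mathbf{0}}
\newcommand{\vone}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prob}[thm]{Problem}
\newenvironment{proof}{\medskip\noindent{\it Proof:}}{\quad$\square$\medskip}
\newenvironment{cont}{\medskip\noindent{\bf Example~\ref{ex:theta} (continued)}\ \it}{\medskip}

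\begin{document}

\title{An asymptotic upper bound theorem for the feasible bases and faces of minimum cost flow problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The primal feasible bases of a nondegenerate minimum cost flow problem are the vertices of its flow polyhedron, and they index the standard pairs of the dual problem. We determine the exponential growth rate of their maximum number in terms of the dimension $g$ of the polyhedron, and we do the same for the faces. For every network, and for all supplies and capacities, the face numbers satisfy $\sum_k f_kt^k\le(t^2+12t+12)^{g/2}$ for all $t\ge0$. Hence there are at most $(2\sqrt3)^g$ vertices and at most $5^g$ nonempty faces. These two bounds are attained up to factors $O(g)$ and $O(g^2)$, already by uncapacitated problems on acyclic graphs. Moreover, one sequence of polytopes attains the resulting bound for $f_k$ up to a factor $e^{o(g)}$ whenever $k/g$ has a limit in $(0,1)$. For the upper bound we build a network node by node and follow a weighted sum of growth series of lattices. For the lower bound we show that this sum loses little when the network is built at random.
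\end{abstract}

\section{Introduction}
The algebraic approach to integer programming measures the complexity of a family of programs by the number of standard pairs of an initial ideal, called its arithmetic degree~\cite{HT}. For a unimodular matrix this is the number of dual feasible bases. Ishizeki, Nakayama and Imai~\cite{INI} studied it for both sides of the minimum cost flow problem on the acyclic tournament graph with $d$ nodes. For the primal problem they found the maximum, the Catalan number $\frac1d\binom{2d-2}{d-1}$. It grows by a factor of about $4$ with each dimension of the dual polyhedron. For the dual problem, whose standard pairs correspond to the primal feasible bases, they proved an exponential lower bound, but they gave no counterpart of the Catalan bound.

The two sides behave differently. Every network is contained in a complete one, up to parallel arcs, so a single computation settles the extremal problem for dual polyhedra. In dimension $g$ they have at most $\binom{2g}{g}$ vertices, and all face numbers of the extremal ones are known~\cite{ABHPS,GP}. For flows there is no universal network of a given dimension. The flow polytopes of dimension $g$ come from the various cubic graphs with $2g-2$ nodes, and have at most $6g-6$ facets for $g\ge2$~\cite{ANSW,DJ}. Together with the Upper Bound Theorem of McMullen~\cite{McM}, this gives about $5.34^g$ vertices, which is the best earlier bound in terms of $g$ that we know. More precise results concern special networks, such as complete bipartite graphs~\cite{Bol,KW} and acyclic tournaments with particular supplies~\cite{Dug}. The general bound for polyhedra with bounded subdeterminants in~\cite{BGK} is $O(g)^{g/2}$ in the unimodular case.

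In this paper we solve the extremal problem for flows up to subexponential factors. Every flow polyhedron $P$ of dimension $g$ satisfies
\[
\sum_{k=0}^g f_k(P)\,t^k\le(t^2+12t+12)^{g/2}\qquad(t\ge0),
\]
where $f_k(P)$ is the number of $k$-dimensional faces. For even $g$, the right-hand side is the face polynomial of a product of $g/2$ dodecagons. The bound has the correct exponential growth for every $t$. In particular the growth rate of the number of primal feasible bases is $2\sqrt3=3.46\ldots$, strictly below the rate $4$ for dual feasible bases (Table~\ref{tab}). The extremal networks we construct are sparse. For a dense network, such as the tournament itself, the number of spanning trees is a better bound for the vertices.

Three of our ingredients are known. Comparing the cones of a normal fan with a lattice polytope is the method of \cite[Theorem 3.3]{INI}, and its form for growth series appears in~\cite{ABHPS}. The reduction to cubic graphs is used in~\cite{DJ}. The submodularity in Lemma~\ref{lem:submod} belongs to the theory of substitutes in networks and of discrete convexity~\cite{GaP,Mur}. The new steps are the two-sided estimate for adding one node (Lemmas~\ref{lem:join} and~\ref{lem:loss}) and the weighted sum that allows it to be iterated. The choice of weight was guided by the Bethe approximation on the cubic tree, and the outcome is analogous to McKay's theorem on spanning trees of regular graphs~\cite{McK}.

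The paper has the following structure. Section 2 bounds the faces of a flow polyhedron by the growth series of a lattice. Section 3 proves the upper bound (Theorem~\ref{thm:upper}). Section 4 shows that it is tight for the vertices and the total number of faces (Theorem~\ref{thm:lower}), and for the individual face numbers (Theorem~\ref{thm:allk}). Section 5 returns to the standard pairs of the dual problem (Theorem~\ref{thm:std}).

\begin{table}[htbp]
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|}
\hline
 & Dual polyhedra~\cite{ABHPS,GP} & Flow polyhedra\\ \hline
Vertices & Dual feasible bases & Primal feasible bases\\ \hline
Extremal networks & Complete & Cubic, up to $e^{o(g)}$\\ \hline
Growth rate of vertices & $4$ & $2\sqrt3$\\ \hline
Growth rate of all faces & $3+2\sqrt2$ & $5$\\ \hline
\end{tabular}
\end{center}
\caption{Growth of the maximum numbers of vertices and faces per dimension.}
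\label{tab}
\end{table}

\section{Flow polyhedra and growth series}
A {\em network\/} $G=(V,E)$ is a finite directed graph, in which loops and parallel arcs are allowed. We speak of the nodes of a network and the vertices of a polyhedron. Let $A$ be the node-arc incidence matrix of $G$. A {\em flow polyhedron\/} is a nonempty set
\[
P=\{\vx\in\RR^E\mid A\vx=\vb,\ \vl\le\vx\le\vu\},
\]
where the bounds may be infinite. It is {\em uncapacitated\/} if the only bounds are $\vx\ge\vzero$. Its {\em face polynomial\/} is $f_P(t):=\sum_kf_k(P)t^k$. We count $P$ itself as a face, but not the empty set.

\subsection{The lattice of a network}
Let $G$ be connected, and put $g(G):=|E|-|V|+1$ and $L_G:=\ZZ^E/A^{\rm T}\ZZ^V$. We write $e$ both for an arc and for the class of its unit vector. Thus $L_G$ is generated by the arcs, with one relation for each node: the sum of the entering arcs equals the sum of the leaving arcs. Any one of these relations may be omitted. The arcs outside a spanning tree form a basis of $L_G$. In this basis, the arcs are the columns of the fundamental circuit matrix.

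The space $L_G\otimes\RR$ is dual to $\ker A$, with $\vy\cdot e=y_e$. We define the {\em norm\/} of $z\in L_G$ as
\[
\norm z:=\min\Bigl\{\sum_e|n_e|\ \Big|\ z=\sum_en_e\,e,\ n_e\in\ZZ\Bigr\}.
\]
Linear programming duality and the total unimodularity of $A$~\cite{Sch} give
\begin{equation}\label{eq:dual}
\norm z=\max\{\vy\cdot z\mid A\vy=\vzero,\ \vy\in\{0,\pm1\}^E\}.
\end{equation}
A set $S$ of arcs is linearly independent in $L_G$ if and only if $G-S$ is connected. In that case $S$ is part of a basis, $L_{G-S}=L_G/\ZZ S$, and the norm of a coset is the least norm of its elements. In particular, $e=0$ in $L_G$ if and only if $e$ is a bridge.

Fix $0<q<1$. The {\em growth series\/} of $G$ is
\[
\Gamma(G):=\sum_{z\in L_G}q^{\norm z}.
\]
It does not depend on the directions of the arcs. {\em For a disconnected network we put $\Gamma(G):=0$.} We use the constants
\[
\theta:=\sum_{n\in\ZZ}q^{|n|}=\frac{1+q}{1-q},\qquad
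\kappa:=\sum_{n\in\ZZ}|n|\,q^{|n|}=\frac{2q}{(1-q)^2},
\]
\[
\rho:=\sqrt{\theta^2+4\kappa}=\frac{\sqrt{1+10q+q^2}}{1-q},\qquad
\lambda:=\frac{\rho-\theta}{2}.
\]
Since $2\kappa=\theta^2-1$, they satisfy
\begin{equation}\label{eq:const}
\lambda^2+\theta\lambda=\kappa,\qquad \rho\lambda=\kappa+\lambda^2,\qquad 0<\lambda<\kappa/\theta<\theta/2 .
\end{equation}
Throughout, $t>0$ and $q$ are related by $q=1/(1+t)$. Then
\[
t\rho=R(t):=\sqrt{t^2+12t+12}.
\]

\begin{exmp}\label{ex:theta}
Let $\Theta$ consist of two nodes and three parallel arcs. Then $L_\Theta$ is the hexagonal lattice, with $6n$ points of norm $n\ge1$. Hence $\Gamma(\Theta)=1+6q/(1-q)^2=\theta^2+\kappa$.
\end{exmp}

\begin{lem}\label{lem:basic}
Let $G$ be a connected network.
\begin{description}
\item[(i)] If $e$ is not a loop, then $\Gamma(G/e)\le\Gamma(G)$. Equality holds if $e$ is a bridge or has an end of degree $2$.
\item[(ii)] If $G$ is the union of two networks with exactly one common node, then $\Gamma(G)$ is the product of their growth series.
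\item[(iii)] Suppose that $e$ is not a bridge, and let $z\in L_G$. There is a finite interval $I\subset\ZZ$ such that
\[
\norm{z+se}=m+\dist(s,I)\qquad(s\in\ZZ),
\]
where $m$ is the norm of $z$ in $L_{G-e}$. If $w:=\max I-\min I$, then $\sum_sq^{\norm{z+se}}=q^m(\theta+w)$.
\end{description}
Moreover, $\Gamma(G-e)\le\Gamma(G)/\theta$ for every network $G$ and every arc $e$.
\end{lem}

\begin{proof}
(i) The lattices $L_{G/e}$ and $L_G$ are the same, and contraction only removes $e$ from the list of generators. In the two stated cases $e$ is zero, or equals another arc up to sign.

(ii) The lattice is a direct sum and the norm is additive.

(iii) By (\ref{eq:dual}), the function $s\mapsto\norm{z+se}$ is convex with increments in $\{0,\pm1\}$. It tends to infinity in both directions because $e\ne0$. So it has the stated form.

The last assertion follows by summing (iii) over the cosets of $\ZZ e$. It is trivial when $G-e$ is disconnected.
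\end{proof}

\subsection{Faces and lattice points}
For a connected network $G$, let
\[
P_G:=\{\vx\in\RR^E\mid A\vx=\vzero,\ -u_e^-\le x_e\le u_e^+\ (e\in E)\},
\]
where the $2|E|$ numbers $u_e^\pm$ are linearly independent over $\mathbb Q$ and sufficiently close to $1$.

\begin{prop}\label{prop:faces}
\mbox{}
\begin{description}
\item[(i)] For every flow polyhedron $P$ of dimension $g$, there is a connected network $G$ with $g(G)=g$ and $f_P(t)\le t^g\,\Gamma(G)$ for all $t>0$.
\item[(ii)] For every connected network $G$, the polytope $P_G$ is simple of dimension $g=g(G)$, and $f_{P_G}(t)=t^g\,\Gamma(G)$.
\end{description}
\end{prop}

\begin{proof}
(i) Delete the arcs whose flow is constant on $P$, and adjust $\vb$. Then choose one node in each component and identify these nodes, adding their supplies. Neither step changes $P$ up to affine isomorphism. The resulting network $G$ is connected. No bound is tight on all of $P$, so $P$ is full-dimensional in a translate of $\ker A$, and $g(G)=g$.

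The normal cone of a $k$-dimensional face has dimension $g-k$ and is generated by vectors of the form $\pm e$. Choose linearly independent generators $v_1,\ldots,v_{g-k}$. The points $\sum n_iv_i$ with integers $n_i\ge1$ are distinct, lie in the relative interior of the cone, and have norm at most $\sum n_i$. Their contribution to $\Gamma(G)$ is therefore at least $(q/(1-q))^{g-k}=t^{k-g}$. The relative interiors of different normal cones are disjoint, which proves (i).

(ii) The polytope $P_G$ has $\vzero$ in its interior relative to $\ker A$. By the independence of the $u_e^\pm$, the bounds that are tight at any point have linearly independent normals. Thus $P_G$ is simple, and every normal cone is generated by a part of a basis of $L_G$. The normal cones cover the space, so every lattice point is counted in the proof of (i).

It remains to check that $\norm{\sum n_iv_i}=\sum n_i$. Suppose that a set of $g$ bounds defines a vertex for capacities arbitrarily close to $1$. In the limit we obtain $\vy\in\ker A$ with all $|y_e|\le1$, and with $\vy\cdot v=1$ for each normal $v$ in the set. There are finitely many sets, so such a $\vy$ exists for every vertex of $P_G$ once the capacities are close enough to $1$. Then $\norm{\sum n_iv_i}\ge\vy\cdot\sum n_iv_i=\sum n_i$.
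\end{proof}

\begin{cont}
The polytope $P_\Theta$ is a hexagon, and $t^2\Gamma(\Theta)=t^2+6t+6$.
\end{cont}

\section{Upper bound for the number of faces}
A {\em rooted network\/} $H$ is a network, not necessarily connected, with a distinguished node $r$ that has no loop. Let $\partial H$ be the set of arcs at $r$. We call them {\em root arcs\/} and direct them all into $r$.

\begin{defn}
The {\em weight\/} of a rooted network $H$ is
\[
\Phi(H):=\sum_{S\subseteq\partial H}\lambda^{|S|}\,\Gamma(H-S).
\]
\end{defn}

Clearly $\Gamma(H)\le\Phi(H)$. By Lemma~\ref{lem:basic}(ii), weights multiply when two rooted networks are glued at their roots.

\begin{cont}
With either node as the root, (\ref{eq:const}) gives
\[
\Phi(\Theta)=(\theta^2+\kappa)+3\lambda\theta+3\lambda^2=\theta^2+4\kappa=\rho^2.
\]
\end{cont}

We study two operations, each of which adds a node $v$ of degree $3$ next to the root.
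\begin{itemize}
\item A {\em fork\/} at a root arc $e$ redirects $e$ into $v$, and adds two arcs $a,b$ from $v$ to $r$.
\item A {\em join\/} of two root arcs $a,b$ redirects both into $v$, and adds one arc $c$ from $v$ to $r$.
\end{itemize}
For a connected network, a fork increases $g(H)$ by one and a join leaves it unchanged. In both cases we write $H'$ for the new network and $\norm{\cdot}'$ for its norm.

\subsection{Forks}
\begin{prop}\label{prop:fork}
If $H'$ is obtained from $H$ by a fork, then $\Phi(H')=\rho\,\Phi(H)$.
\end{prop}

\begin{proof}
We first show that
\begin{equation}\label{eq:fork}
\Gamma(H')=\theta\,\Gamma(H)+\kappa\,\Gamma(H-e).
\end{equation}
If $H$ is disconnected, all terms vanish. Otherwise the relation at $v$ is $e=a+b$, so $L_{H'}=L_H\oplus\ZZ a$. For $z\in L_H$ and $n\in\ZZ$,
\[
\norm{z+na}'=\min_{s\in\ZZ}\bigl(\norm{z+se}+|n-s|+|s|\bigr)
=|n|+\min_{s\text{ between }0\text{ and }n}\norm{z+se}.
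\]
The second equality holds because $\norm{z+se}$ has increments of absolute value at most one. If $e$ is a bridge, we get $\Gamma(H')=\theta\,\Gamma(H)$, as required. If not, take a coset of $\ZZ e$ in $L_H$, with $m$ and $w$ as in Lemma~\ref{lem:basic}(iii). On this coset the last minimum is $m$ plus the distance to an interval of length $w+|n|$. The coset thus contributes
\[
\sum_{n\in\ZZ}q^{|n|+m}(\theta+w+|n|)=\theta\,q^m(\theta+w)+\kappa\,q^m
\]
to $\Gamma(H')$. Summing over the cosets gives (\ref{eq:fork}).

By Lemma~\ref{lem:basic}(i), $\Gamma(H'-a)=\Gamma(H'-b)=\Gamma(H)$ and $\Gamma(H'-a-b)=\Gamma(H-e)$. Hence
\begin{align*}
\sum_{T\subseteq\{a,b\}}\lambda^{|T|}\,\Gamma(H'-T)
&=(\theta+2\lambda)\Gamma(H)+(\kappa+\lambda^2)\Gamma(H-e)\\
&=\rho\bigl(\Gamma(H)+\lambda\Gamma(H-e)\bigr).
\end{align*}
Apply this to $H-S$ for each $S\subseteq\partial H\setminus\{e\}$, multiply by $\lambda^{|S|}$, and add.
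\end{proof}

\subsection{Joins}
For the join $H'$ of the root arcs $a,b$, define the {\em loss\/}
\begin{align*}
\Delta_{ab}(H):={}&\Gamma(H)+\lambda\Gamma(H-a)+\lambda\Gamma(H-b)+\lambda^2\Gamma(H-a-b)\\
&-\Gamma(H')-\lambda\Gamma(H'-c).
\end{align*}
Then
\begin{equation}\label{eq:total}
\Phi(H)-\Phi(H')=\sum_{S\subseteq\partial H\setminus\{a,b\}}\lambda^{|S|}\,\Delta_{ab}(H-S).
\end{equation}
If $H$ is connected, then $L_{H'}=L_H$ with $c=a+b$, and
\begin{equation}\label{eq:joinnorm}
\norm z'=\min_{n\in\ZZ}\bigl(\norm{z+nc}+|n|\bigr).
\end{equation}
Below, $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum, and $\vone:=(1,1)$.

\begin{lem}\label{lem:submod}
Let $a,b$ be distinct root arcs of a connected rooted network $H$, and let $z\in L_H$. Then the function $\varphi(\vs):=\norm{z+s_1a+s_2b}$ on $\ZZ^2$ is submodular, that is,
\[
\varphi(\vs\vee\vs')+\varphi(\vs\wedge\vs')\le\varphi(\vs)+\varphi(\vs').
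\]
\end{lem}

\begin{proof}
Write $z=\sum n_ee$. Then $\varphi(\vs)$ is the minimum of
\[
\sum_{e=(i,j)}|n_e+\pi_j-\pi_i|
\]
over $\pi\in\ZZ^V$ with $\pi_r=0$, where $\pi_r$ is replaced by $s_1$ in the term of $a$ and by $s_2$ in the term of $b$. Each term is a convex function of one variable or of the difference of two variables. So the sum is submodular in $(\vs,\pi)$. Take minimizers $\pi,\pi'$ for $\vs,\vs'$, and use $\pi\vee\pi'$ and $\pi\wedge\pi'$ for $\vs\vee\vs'$ and $\vs\wedge\vs'$.
\end{proof}

\begin{lem}\label{lem:join}
For every rooted network $H$ and all distinct root arcs $a,b$, we have $\Delta_{ab}(H)\ge0$.
\end{lem}

\begin{proof}
If $H$ is disconnected, all terms vanish. Let $H$ be connected.

\medskip\noindent
\underline{(a) One of the two arcs, say $a$, is a bridge.}
Then $a=0$ and $c=b$ in $L_H$. Hence $\Gamma(H')=\Gamma(H)$ and $\Gamma(H'-c)=\Gamma(H-b)$. The other terms vanish, so $\Delta_{ab}(H)=0$.

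\medskip\noindent
\underline{(b) Neither arc is a bridge, but $H-a-b$ is disconnected.}
Then $\{a,b\}$ is a cut, and both arcs enter the side of the root. Hence $c=a+b=0$. It follows that $\Gamma(H')=\Gamma(H)$, $\Gamma(H'-c)=0$ and $\Gamma(H-a)=\Gamma(H-b)$. Therefore $\Delta_{ab}(H)=2\lambda\Gamma(H-a)$.

\medskip\noindent
\underline{(c) $H-a-b$ is connected.}
Each of the six series in $\Delta_{ab}(H)$ splits into contributions of the cosets of $\ZZ a+\ZZ b$. Fix a coset, and let $\varphi$ be as in Lemma~\ref{lem:submod}. By (\ref{eq:dual}), $\varphi$ is a maximum of affine functions with gradients in $\{0,\pm1\}^2$. Since $a,b$ are independent, $\varphi$ tends to infinity. Let $m:=\min\varphi$, and let $F\subset\ZZ^2$ be the set of minimizers. Let $I_1,I_2,I_3$ be the images of $F$ under the linear forms
\[
\sigma_1(\vs):=s_1,\qquad\sigma_2(\vs):=s_2,\qquad\sigma_3(\vs):=s_1-s_2.
\]
Apply Lemma~\ref{lem:basic}(iii) to the arc $a$ in $H-b$, to the arc $b$ in $H-a$, and to the arc $a$ in $H'-c$. It shows that each $I_i$ is an interval, say of length $w_i$, and that
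\begin{equation}\label{eq:proj}
\min\{\varphi(\vs)\mid\sigma_i(\vs)=n\}=m+\dist(n,I_i).
\end{equation}
So the coset contributes $q^m(\theta+w_1)$, $q^m(\theta+w_2)$ and $q^m(\theta+w_3)$ to the series of these three networks. It contributes $q^m$ to $\Gamma(H-a-b)$. Since $I_3\subseteq I_1-I_2$, we have $w_3\le w_1+w_2$.

It remains to compute the contribution to $\Gamma(H')-\Gamma(H)$. On each diagonal $\vs+\ZZ\vone$, the function $\varphi$ is convex with increments in $\{0,\pm1,\pm2\}$. By (\ref{eq:joinnorm}), the new norm on this diagonal keeps the minimum value and the minimizers, and replaces the increments $\pm2$ by $\pm1$. Put
\[
U^\pm:=\{\vs\mid\varphi(\vs\pm\vone)=\varphi(\vs)+2\}.
\]

We claim that $U^+$ is either empty or a quadrant $\vp^++\NN^2$ on which $\chi(\vs):=\varphi(\vs)-s_1-s_2$ is constant. The function $\chi$ is submodular, and nonincreasing in each coordinate. If $\vs\in U^+$, convexity shows that $\chi$ is constant on $\vs+\NN\vone$. Every point lies below some point of this ray, so $\vs$ minimizes $\chi$. Conversely, every minimizer of $\chi$ lies in $U^+$. Hence $U^+$ is closed upwards and closed under $\wedge$. As $\varphi\ge0$, the sum $s_1+s_2$ is bounded below on $U^+$. A point $\vp^+\in U^+$ with the least sum lies below every point of $U^+$, which proves the claim.

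Put $m^+:=\varphi(\vp^+)\ge m$, or $m^+:=\infty$ if $U^+$ is empty. If $U^+$ is nonempty, the diagonal $\sigma_3(\vs)=\sigma_3(\vp^+)+j$ enters $U^+$ at a point where $\varphi=m^++|j|$. Replacing the increments $+2$ by $+1$ therefore increases the series by
\[
\sum_{j\in\ZZ}q^{m^++|j|}\sum_{n\ge1}(q^n-q^{2n})=q^{m^+}\,\theta\,\frac{q}{1-q^2}=\frac\kappa2\,q^{m^+}.
\]
The same argument for $\varphi(-\vs)$ treats $U^-$ and defines $m^-\ge m$. Using $\lambda^2+\theta\lambda=\kappa$, we find that the coset contributes exactly
\begin{equation}\label{eq:exact}
\lambda\,q^m(w_1+w_2-w_3)+\frac\kappa2\bigl(2q^m-q^{m^+}-q^{m^-}\bigr)
\end{equation}
to $\Delta_{ab}(H)$. Both terms are nonnegative.
\end{proof}

\subsection{The upper bound}
\begin{prop}\label{prop:growth}
Every connected network $G$ satisfies $\Gamma(G)\le\rho^{\,g(G)}$.
\end{prop}

\begin{proof}
We may assume that $g(G)\ge1$. Attach a new root to $G$ by a bridge. Among the other nodes, repeatedly remove those of degree $1$ and suppress those of degree $2$. Then repeatedly split a node of degree at least $4$ into two adjacent nodes of degree at least $3$. By Lemma~\ref{lem:basic}(i), these steps do not decrease $\Gamma$, and they preserve $g$. So it suffices to prove that
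\[
\Phi(H)\le\rho^{\,g(H)}
\]
for every connected rooted network $H$ whose nodes other than the root have degree $3$.

We use induction on the number of nodes. If $H$ is the root alone, then $\Phi(H)=1$. Otherwise choose a neighbour $v$ of the root. In each of the following cases, $H_0$ is a network of the same kind with one node fewer.
\begin{description}
\item[(i)] $v$ has three root arcs. Put $H_0:=H-v$. Then $\Phi(H)=\Phi(\Theta)\Phi(H_0)=\rho^2\Phi(H_0)$ and $g(H)=g(H_0)+2$.
\item[(ii)] $v$ has two root arcs. Then $H$ arises from some $H_0$ by a fork. Hence $\Phi(H)=\rho\,\Phi(H_0)$ by Proposition~\ref{prop:fork}, and $g(H)=g(H_0)+1$.
\item[(iii)] $v$ has one root arc and a loop. Put $H_0:=H-v$. Then $\Phi(H)=\theta\,\Phi(H_0)<\rho\,\Phi(H_0)$ and $g(H)=g(H_0)+1$.
\item[(iv)] $v$ has one root arc and no loop. Then $H$ arises from some $H_0$ by a join. Hence $\Phi(H)\le\Phi(H_0)$ by (\ref{eq:total}) and Lemma~\ref{lem:join}, and $g(H)=g(H_0)$.
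\end{description}
This completes the induction.
\end{proof}

\begin{thm}\label{thm:upper}
Every flow polyhedron $P$ of dimension $g$ satisfies
\[
f_P(t)\le(t^2+12t+12)^{g/2}\qquad\text{for all }t\ge0 .
\]
In particular, $P$ has at most $(2\sqrt3)^g$ vertices and at most $5^g$ nonempty faces.
\end{thm}

\begin{proof}
For $t>0$, Propositions~\ref{prop:faces}(i) and~\ref{prop:growth} give $f_P(t)\le(t\rho)^g=R(t)^g$. The case $t=0$ follows by continuity. The last two bounds are the cases $t=0$ and $t=1$.
\end{proof}

We remark that the convex hull of the vectors $\pm e\in L_G$ is the generalized symmetric edge polytope of the cographic matroid of $G$~\cite{DJK}. Its $h^*$-polynomial is $(1-q)^{g}\,\Gamma(G)$, where $g=g(G)$. Thus Proposition~\ref{prop:growth} also says that $h^*(q)\le(1+10q+q^2)^{g/2}$ for $0\le q\le1$, and that the normalized volume is at most $(2\sqrt3)^g$.

\section{Flow polytopes with many faces}
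Forks lose nothing in the preceding argument. To match the upper bound, we need joins that lose little.

\subsection{The loss in a random join}
For distinct root arcs $a,b$ of a connected rooted network $H$, put
\[
D(z):=\norm{z+a}+\norm{z+b}-\norm z-\norm{z+a+b}.
\]
This is nonnegative by Lemma~\ref{lem:submod}. Define the {\em interaction\/} of $a$ and $b$ as
\[
J_{ab}(H):=\sum_{z\in L_H}q^{\norm{z+a+b}}\bigl(1-q^{D(z)}\bigr),
\]
and put $J_{ab}(H):=0$ if $H$ is disconnected. We show that the loss is controlled by the interaction, and that most pairs interact weakly.

\begin{lem}\label{lem:loss}
$\Delta_{ab}(H)\le J_{ab}(H)/(1-q)^2$.
\end{lem}

\begin{proof}
We follow the cases and notation in the proof of Lemma~\ref{lem:join}. There is nothing to prove if $H$ is disconnected, or in case (a).

In case (b), $D(z)=\norm{z+a}+\norm{z-a}-2\norm z$. Consider a coset of $\ZZ a$, with $m$ and $I$ as in Lemma~\ref{lem:basic}(iii). Either $I$ has two endpoints, each with $D=1$, or it is a single point with $D=2$. So the coset contributes at least $(1-q^2)q^m$ to $J_{ab}(H)$. Hence
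\[
J_{ab}(H)/(1-q)^2\ge\theta\,\Gamma(H-a)\ge2\lambda\Gamma(H-a)=\Delta_{ab}(H).
\]

In case (c), fix a coset of $\ZZ a+\ZZ b$ and regard $D$ as a function of $\vs$. By submodularity, $F$ is closed under $\vee$ and $\wedge$. Thus it contains
\[
\vs^+:=(\max I_1,\max I_2)\qquad\text{and}\qquad\vs^-:=(\min I_1,\min I_2).
\]
We exhibit three disjoint families of points with $D\ge1$.

\medskip\noindent
\underline{Points above $F$.}
By (\ref{eq:proj}) and convexity, the increments of $\varphi$ on $\vs^++\NN\vone$ are first $1$ and then $2$. Let $k\in\NN\cup\{\infty\}$ be the number of increments equal to $1$. If $k$ is finite, then $\vs^++k\vone\in U^+$. So in all cases $m^+\le m+k$. For $\vs=\vs^++j\vone$ with $0\le j<k$, we have
\[
\varphi(\vs)=m+j,\qquad\varphi(\vs+\vone)=m+j+1.
\]
By (\ref{eq:proj}), both $\varphi(\vs+(1,0))$ and $\varphi(\vs+(0,1))$ are at least $m+j+1$. Hence $D(\vs)\ge1$. These points contribute at least
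\[
(1-q)\sum_{0\le j<k}q^{m+j+1}=q\,(q^m-q^{m+k})\ge q\,(q^m-q^{m^+}).
\]

\noindent
\underline{Points below $F$.}
Apply the same argument on the ray $\vs^--\NN\vone$, to the points $\vs=\vs^--(j+1)\vone$. Now $\varphi(\vs+\vone)=m+j$, so these points contribute at least $q^m-q^{m^-}\ge q\,(q^m-q^{m^-})$.

\medskip\noindent
\underline{Points on the diagonal sides of $F$.}
The set $F$ is defined by linear inequalities with normals in $\{0,\pm1\}^2$. Those with normal $\pm\vone$ hold on all of $I_1\times I_2$, because they hold at $\vs^\pm$. Each of the others involves only one of the forms $\sigma_i$. Therefore
\[
F=\{\vs\in I_1\times I_2\mid s_1-s_2\in I_3\}.
\]
Put
\[
\ell_1:=\max I_1-\min I_2-\max I_3,\qquad\ell_2:=\max I_2-\min I_1+\min I_3.
\]
Then $\ell_1+\ell_2=w_1+w_2-w_3$. Since $\vs^\pm\in F$, we have $0\le\ell_i\le\min(w_1,w_2)$. So the diagonal $s_1-s_2=\max I_3$ contains $\ell_1+1$ consecutive points of $F$. This gives $\ell_1$ points $\vs$ with $\vs,\vs+\vone\in F$ and $\vs+(1,0)\notin F$. Likewise, the diagonal $s_1-s_2=\min I_3$ gives $\ell_2$ points with $\vs,\vs+\vone\in F$ and $\vs+(0,1)\notin F$. A point in one of these two lists has $D\ge1$, and a point in both has $D\ge2$. As $1-q\ge(1-q^2)/2$, they contribute at least $\frac12(1-q^2)\,q^m(w_1+w_2-w_3)$.

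\medskip
Adding the three contributions and dividing by $(1-q)^2$, we obtain
\[
\frac\theta2\,q^m(w_1+w_2-w_3)+\frac\kappa2\bigl(2q^m-q^{m^+}-q^{m^-}\bigr).
\]
This is at least (\ref{eq:exact}), because $\lambda<\theta/2$.
\end{proof}

\begin{lem}\label{lem:sum}
If $H$ has $h$ root arcs, then
\[
\sum_{\{a,b\}\subseteq\partial H}J_{ab}(H)\le\frac{h(1-q)^2}{2q}\,\Gamma(H),
\]
where the sum is over unordered pairs of distinct arcs.
\end{lem}

\begin{proof}
We may assume that $H$ is connected. Choose $z\in L_H$ with probability $q^{\norm z}/\Gamma(H)$, and put $X_a:=q^{\norm{z+a}-\norm z}$ for $a\in\partial H$. Translation permutes $L_H$, so $\EE X_a=1$. Since $q\le X_a\le1/q$, we have $\EE[(X_a-q)(1/q-X_a)]\ge0$. This says that $\Var X_a\le(1-q)^2/q$.

For $a\ne b$, we have $X_aX_b\,q^{\norm z}=q^{\norm{z+a+b}+D(z)}$. Hence $\EE[X_aX_b]=1-J_{ab}(H)/\Gamma(H)$. Therefore
\[
0\le\Var\sum_{a\in\partial H}X_a\le\frac{h(1-q)^2}{q}-\frac{2}{\Gamma(H)}\sum_{\{a,b\}}J_{ab}(H),
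\]
which is the assertion.
\end{proof}

\begin{prop}\label{prop:random}
Let $H$ have $h\ge2$ root arcs, and let $H'$ be the join of a uniformly random pair of them. Then
\[
\EE\,\Phi(H')\ge\Bigl(1-\frac{1+t}{h-1}\Bigr)\Phi(H).
\]
Moreover, $\frac49\Phi(H)\le\Phi(H')\le\Phi(H)$ for every pair.
\end{prop}

\begin{proof}
Sum (\ref{eq:total}) over all pairs, and apply Lemmas~\ref{lem:loss} and~\ref{lem:sum} to each $H-S$. The sum is at most
\[
\sum_{S\subseteq\partial H}\lambda^{|S|}\,\frac{h-|S|}{2q}\,\Gamma(H-S)\le\frac{h}{2q}\,\Phi(H).
\]
Dividing by $\binom h2$ gives the first assertion, since $1/q=1+t$.

For the second, Lemma~\ref{lem:join} gives $\Phi(H')\le\Phi(H)$. By Lemma~\ref{lem:basic},
\[
\Phi(H)\le\Bigl(1+\frac\lambda\theta\Bigr)^2\sum_{S\subseteq\partial H\setminus\{a,b\}}\lambda^{|S|}\,\Gamma(H-S)\le\frac94\,\Phi(H'),
\]
because $\lambda/\theta<1/2$ and $\Gamma(H-S)\le\Gamma(H'-S)$.
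\end{proof}

\subsection{Lower bounds for the face numbers}
For $g\ge2$ we define a random network $H_g$. Start with $\Theta$ and perform $g-2$ forks in any fixed way. The result has $g+1$ root arcs, and its weight is exactly $\rho^g$. Then perform $g-2$ joins, each of a uniformly random pair of the current root arcs. The network $H_g$ is connected, cubic and loopless, with $2g-2$ nodes and $3g-3$ arcs. Its distribution does not depend on $t$.

Deleting all three root arcs disconnects $H_g$. So Lemma~\ref{lem:basic} and (\ref{eq:const}) give
\begin{equation}\label{eq:end}
\Phi(H_g)\le\Bigl(1+\frac{3\lambda}{\theta}+\frac{3\lambda^2}{\theta^2}\Bigr)\Gamma(H_g)
=\Bigl(1+\frac{3\kappa}{\theta^2}\Bigr)\Gamma(H_g)\le\frac52\,\Gamma(H_g).
\end{equation}

\begin{thm}\label{thm:lower}
For every $g\ge2$, there is a simple $g$-dimensional flow polytope with at least $\frac{4}{5g}(2\sqrt3)^g$ vertices, and there is one with at least $\frac{4}{5g^2}\,5^g$ nonempty faces. Both can be taken of the form $P_G$, with $G$ a loopless cubic graph.
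\end{thm}

\begin{proof}
Let $0<t\le1$. The joins are performed with $h=g+1,g,\ldots,4$ root arcs. By Propositions~\ref{prop:faces}(ii) and~\ref{prop:random} and by (\ref{eq:end}),
\[
\EE\,f_{P_{H_g}}(t)\ge\frac25\,R(t)^g\prod_{j=3}^g\Bigl(1-\frac{1+t}{j}\Bigr).
\]
Both sides are continuous at $t=0$. The product equals $2/g$ for $t=0$, and $2/(g(g-1))$ for $t=1$. In each case some outcome is at least the expectation.
\end{proof}

We turn to the individual face numbers. For $0<\alpha<1$, put
\[
\psi(\alpha):=\min_{t>0}\Bigl(\tfrac12\log(t^2+12t+12)-\alpha\log t\Bigr).
\]
As a function of $\log t$, $\log R(t)$ is strictly convex. Its derivative $(t^2+6t)/(t^2+12t+12)$ increases from $0$ to $1$. So the minimum is attained at the unique $t$ where this derivative equals $\alpha$.

\begin{thm}\label{thm:allk}
Let $F_k(g)$ be the maximum number of $k$-dimensional faces of a $g$-dimensional flow polyhedron. There is a sequence $(P_g)_{g\ge2}$ of simple flow polytopes on cubic graphs, with $\dim P_g=g$, that has the following properties.
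\begin{description}
\item[(i)] For every fixed $t\ge0$, $f_{P_g}(t)=e^{-o(g)}(t^2+12t+12)^{g/2}$.
\item[(ii)] Whenever $k=k(g)$ satisfies $k/g\to\alpha\in(0,1)$,
\[
\lim_{g\to\infty}\frac{\log f_k(P_g)}{g}=\lim_{g\to\infty}\frac{\log F_k(g)}{g}=\psi(\alpha).
\]
\end{description}
\end{thm}

\begin{proof}
(i) Put $Y_g(t):=g\log R(t)-\log f_{P_{H_g}}(t)$. This is nonnegative by Theorem~\ref{thm:upper}. By Proposition~\ref{prop:random}, a join multiplies the weight by $1-\varepsilon$, where $0\le\varepsilon\le5/9$ and the conditional expectation of $\varepsilon$ is at most $(1+t)/(h-1)$. In this range, $-\log(1-\varepsilon)\le\frac32\varepsilon$. With (\ref{eq:end}), we get for every $t>0$
\[
\EE\,Y_g(t)\le\log\frac52+\frac32(1+t)\sum_{j=3}^g\frac1j\le1+\frac32(1+t)\log g.
\]
Hence some outcome satisfies $\int_0^\infty Y_g(t)e^{-t}\,dt\le1+3\log g$. Let $P_g$ be the corresponding polytope, and let $Y_g$ now refer to it.

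As a function of $\log t$, $Y_g/g$ is the difference of two functions with derivatives in $[0,1]$. It is thus $1$-Lipschitz and nonnegative, and the bound on the integral forces $Y_g(t)/g\to0$ for every $t>0$. A vertex of a simple $g$-polytope lies in $\binom gk$ faces of dimension $k$, so $f_0(P_g)\ge f_{P_g}(t)/(1+t)^g$. Letting $t\to0$ after $g\to\infty$ gives the case $t=0$.

(ii) Let $t$ attain the minimum in $\psi(\alpha)$. Theorem~\ref{thm:upper} gives $F_k(g)\le R(t)^g\,t^{-k}$, which proves the upper estimates.

For the lower estimates, write $f_j:=f_j(P_g)$ and fix a small $\varepsilon>0$. For $t'>t$, Theorem~\ref{thm:upper} gives
\[
\sum_{j\ge(\alpha+\varepsilon)g}f_j\,t^j\le(t/t')^{(\alpha+\varepsilon)g}\,R(t')^g.
\]
If $t'$ is close to $t$, the right-hand side is at most $e^{-\eta g}R(t)^g$ for some $\eta>0$ independent of $g$. The terms with $j\le(\alpha-\varepsilon)g$ are treated in the same way with $t'<t$. By (i), for large $g$ there is therefore some $j$ with
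\[
|j-\alpha g|<\varepsilon g\qquad\text{and}\qquad f_j\ge e^{-o(g)}R(t)^g\,t^{-j}.
\]
The polytope $P_g$ is simple and has at most $6g$ facets. So each $k$-face is incident with at most $\binom{6g}{|j-k|}$ faces of dimension $j$. Every $j$-face is incident with some $k$-face, and hence $f_k\ge f_j/\binom{6g}{|j-k|}$. For large $g$ we have $|j-k|\le2\varepsilon g$. Letting $g\to\infty$ and then $\varepsilon\to0$ gives $\liminf g^{-1}\log f_k\ge\psi(\alpha)$.
\end{proof}

\section{Standard pairs of dual minimum cost flow problems}
We return to the setting of~\cite{INI}. Consider an uncapacitated minimum cost flow problem on a connected network with $d$ nodes and $n$ arcs. Assume that it is feasible and that $\vb$ is {\em generic}, meaning that no nonempty proper set of nodes has total supply zero. Then the primal feasible bases correspond bijectively to the vertices of the flow polyhedron.

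The coefficient matrix of the dual problem is the fundamental circuit matrix, which has $g=n-d+1$ rows. The supplies $\vb$ determine an initial ideal of its toric ideal. Since the matrix is unimodular, the standard pairs of this initial ideal correspond bijectively to the primal feasible bases \cite[Sections 2, 3 and 5]{INI}. We call their number the {\em arithmetic degree of the dual problem}.

\begin{thm}\label{thm:std}
Let $g\ge2$, and let $a(g)$ be the maximum arithmetic degree of the dual problem over all connected networks with $n-d+1=g$ and all feasible generic supplies. Then
\[
\frac{4}{5g}\,(2\sqrt3)^g\le a(g)\le(2\sqrt3)^g.
\]
The lower bound holds already for acyclic bipartite networks. The polytopes of Theorems~\ref{thm:lower} and~\ref{thm:allk} are affinely isomorphic to uncapacitated flow polytopes on such networks, and to faces of flow polytopes on the acyclic tournament graph with $5g-5$ nodes.
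\end{thm}

\begin{proof}
The flow polyhedron has dimension at most $g$, so the upper bound follows from Theorem~\ref{thm:upper}.

For the rest we use the usual removal of capacities. Let $G$ be a connected loopless cubic network with $g(G)=g$. Replace each arc $e=(i,j)$ by a new node $v_e$ and two arcs $(i,v_e)$ and $(j,v_e)$. Give these arcs the flows $u_e^-+x_e$ and $u_e^+-x_e$, and take the supplies that correspond to $\vx=\vzero$. This identifies $P_G$ with an uncapacitated flow polytope on a connected acyclic bipartite network. The network has $5g-5$ nodes, $6g-6$ arcs, and no parallel arcs.

The total supply of a nonempty proper set of nodes is a nonempty signed sum of distinct numbers $u_e^\pm$. It is therefore nonzero, and the supplies are generic. Now Theorem~\ref{thm:lower} gives the lower bound. Finally, number the old nodes before the new ones. The network becomes a spanning subgraph of the acyclic tournament graph, and setting the other flows to zero defines the required face.
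\end{proof}

Our bounds leave a factor of order $g$ in $a(g)$. They also do not identify all the networks that are asymptotically extremal.

\begin{prob}
What is the order of $a(g)/(2\sqrt3)^g$?
\end{prob}

\begin{prob}
Does every sequence of connected cubic graphs $G$ with girth tending to infinity satisfy $f_{P_G}(t)^{1/g(G)}\to\sqrt{t^2+12t+12}$?
\end{prob}

\end{document}
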